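# Low-Discrepancy Random Walks on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that random walks on any graph can be sampled at the quasi-Monte Carlo rate. For every Markov chain, we couple $m$ walkers, each with exactly the law of the chain, so that with high probability *every subwalk* of the first $T$ steps is followed by its expected number of walkers up to an error $O(\log^{7/2}(mT))$. Independent walkers incur errors of order $\sqrt m$. The constant is absolute: the size, degrees, weights and mixing time of the graph play no role. No statistic of the walk has its variance increased by more than a factor of five. We show that an error of order $\log m$ is unavoidable, and that neither step-by-step couplings nor selection from a polynomial pool of independent walks can beat $\sqrt m$ in general. As an application, one ensemble gives graph random features that converge at nearly the rate $1/m$ for a whole family of kernels at once. For the $2$-regularised Laplacian kernel alone, a separate construction attains the rate $1/m$ at linear cost on every graph.

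## 1 Introduction and related work

Random features make kernel methods scalable by writing a kernel as the expected dot product of short or sparse vectors (Rahimi and Recht, 2007). For kernels on the nodes of a graph (Smola and Kondor, 2003), this role is played by *graph random features* (GRFs), which are built from $m$ random walks out of each node (Choromanski, 2023; Reid et al., 2024b). With independent walks, their error decays like $m^{-1/2}$ (Reid et al., 2024d).

In the unit cube, quasi-Monte Carlo (QMC) sampling does much better. A scrambled net has three properties: each point is uniform, every box receives its share of points up to a polylogarithmic error, and no integrand has variance more than a constant times its Monte Carlo variance (Owen, 1997).

Reid, Choromanski and Weller (2023) asked what QMC should mean for walks on a graph, and when a sample of walks should count as diverse. Their *antithetic termination* anticorrelates the lengths of walks. Later work made walkers repel (Reid et al., 2024a) and optimised length couplings from data (Reid et al., 2024c). The guarantees in these papers compare variances with those of independent walks. They do not give a faster rate.

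Faster rates are known for special chains. Array-RQMC has variance $O(m^{-3/2})$ for certain monotone one-dimensional chains (L'Ecuyer et al., 2008). It has variance $O(m^{-4/3})$ for one-dimensional Metropolis–Hastings at a fixed horizon (Du et al., 2026). Rotor-routers match expected node counts on $\mathbb Z^d$ up to a constant (Cooper and Spencer, 2006), but their particles are not random walks. Levin (1996) and Dick et al. (2016) study a different object, the time averages along a single trajectory.

One can also thin a large independent sample by vector balancing (Dwivedi and Mackey, 2024; Bansal and Jiang, 2025). A walk of length $T$ contains about $T^2/2$ subwalks, so this controls subwalk counts to within roughly $T$. That is useful for short walks, but gives no gain once $T\ge\sqrt m$.

This leaves the question we address: **does every graph admit an analogue of a scrambled net for its random walks?** We show that it does. All three properties can be achieved together, for any topology and with only polylogarithmic dependence on the length of the walks.

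The construction uses the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024), repeated halving as in the thinning papers above, and factorisation norms (Matoušek et al., 2020). It also borrows the bisection order of the Brownian bridge construction (Moskowitz and Caflisch, 1996) and the automaton of Aho and Corasick (1975). The main new ingredient is that the bridges of an arbitrary Markov chain share a Hilbert space factorisation of polylogarithmic norm.

**Sec. 2** recalls GRFs and defines the discrepancy of an ensemble of walks. **Sec. 3** describes the coupling, states the upper and lower bounds, and sketches the argument. **Sec. 4** turns to kernel estimation. Full proofs are in **App. A**.

## 2 Graph kernels, GRFs and discrepancy

### 2.1 Laplacian kernels and graph random features

Consider an undirected graph on $N$ nodes with nonnegative weight matrix $\mathbf W$ and degrees $d_x=\sum_yW_{xy}>0$. Put $\widetilde W_{xy}=W_{xy}/\sqrt{d_xd_y}$ and $\widetilde{\mathbf L}=\mathbf I-\widetilde{\mathbf W}$. An absolutely summable sequence $f$ defines the kernel
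$$\mathbf K_f=\Big(\sum_{t\ge0}f_t\widetilde{\mathbf W}^t\Big)^2 .$$
The $2$-regularised Laplacian kernel $(\mathbf I+\sigma^2\widetilde{\mathbf L})^{-2}$ has $f_t=(1-\theta)\theta^t$, where $\theta=\sigma^2/(1+\sigma^2)$. The diffusion kernel $\exp(-\tau\widetilde{\mathbf L})$ has $f_t=e^{-\tau/2}(\tau/2)^t/t!$.

Start $m$ walkers at node $i$. At each step a walker terminates with probability $p$, and otherwise moves from $x$ to $y$ with probability $W_{xy}/d_x$. If $n^i_t(x)$ of them are at $x$ at time $t$, the GRF of node $i$ is
$$\phi_f(i)_x=\sqrt{\frac{d_i}{d_x}}\;\sum_{t\ge0}\frac{f_t}{(1-p)^t}\,\frac{n^i_t(x)}m. \tag{1}$$
When the ensembles out of $i$ and $j$ are independent, $\mathbb E[\phi_f(i)^\top\phi_f(j)]=(\mathbf K_f)_{ij}$. This holds however the walkers within each ensemble are coupled.

### 2.2 Subwalk discrepancy

Our main results concern any Markov chain $X=(X_0,X_1,\dots)$ on a finite or countable set, with a fixed starting point. Its transition matrices may depend on time. This covers directed and weighted graphs. Termination is a move to an absorbing state $\dagger$.

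A *subwalk* is a time-stamped sequence $\omega=(x_s,\dots,x_t)$ with $0\le s\le t$. A walker *follows* $\omega$ if it is at $x_u$ at every time $u\in[s,t]$. Let $\mu(\omega)$ be the probability that $X$ follows $\omega$.

**Definition 2.1 (Subwalk discrepancy).** Given $m$ walkers, let $n(\omega)$ be the number that follow $\omega$. Their discrepancy up to time $T$ is
$$\Delta_T=\sup_{\omega\text{ ending by time }T}|n(\omega)-m\mu(\omega)| .$$
For terminating walks, $\Delta_\infty$ denotes the supremum over all subwalks that avoid $\dagger$.

A small discrepancy means that lengths, node visits, edge crossings and whole trajectories all appear in the right proportions. It also gives an inequality of Koksma–Hlawka type. If $F=\sum_\omega c_\omega\mathbb I(\text{follows }\omega)$, summed over subwalks ending by time $T$, then
$$\Big|\frac1m\sum_{k=1}^mF(X^k)-\mathbb EF(X)\Big|\le\frac{\Delta_T}m\sum_\omega|c_\omega|. \tag{2}$$
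Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Balanced bridges

Our coupling fixes each walker's endpoint first and fills in its path afterwards. Round $T$ up to a power of two.

**Definition 3.1 (Balanced bridge ensemble).**

1. *Splice.* Simulate $m^2$ independent pilot walks for $T$ steps. Let $\widehat P_t(x,y)$ be the fraction of the pilots at $x$ at time $t$ that move next to $y$. The *pilot chain* is the Markov chain with these transitions.
2. *Add memory.* Enlarge the state of the pilot chain to a *context* $Y_t$, which records its recent path for as long as that path is likely (App. A.3).
3. *Bisect.* Draw $Y_T$ for all $m$ walkers, then $Y_{T/2}$, then $Y_{T/4}$, then $Y_{3T/4}$, and so on. Each draw has its correct conditional law given the walker's earlier draws. The $m$ draws in a round are coupled by the Gram–Schmidt walk (App. A.5).

After time $T$, the walkers continue independently under the original chain.

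**Computational cost:** the first $T$ steps need only the $m^2$ pilots and an expected $\mathrm{poly}(m,T)$ arithmetic operations, whatever the size of the graph. For a method that sees only sample paths, the number of pilots is optimal up to logarithms. Indeed, if the walk takes one step to either of two absorbing nodes, discrepancy $\Delta$ reveals the bias of a coin to within $\Delta/m$. This takes order $(m/\Delta)^2$ tosses.

### 3.1 Theoretical results

**Theorem 3.2 (Every graph has low-discrepancy random walks).** *For every Markov chain, all integers $m,T\ge2$ and all $\delta\in(0,\frac12]$, the balanced bridge ensemble $X^1,\dots,X^m$ with parameter $\delta$ has the following properties.*

1. *Each $X^k$ has exactly the law of $X$.*
2. *With probability at least $1-\delta$,*
$$\Delta_T\le C(\log T)^{3/2}\log^2(mT/\delta).$$
3. *For every square-integrable function $F$ of the walk,*
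$$\operatorname{Var}\Big(\frac1m\sum_kF(X^k)\Big)\le\frac5m\operatorname{Var}F(X).$$

For the terminating walks used in GRFs, no horizon is needed.

**Corollary 3.3 (Terminating walks).** *Suppose the walk terminates with probability $p>0$ at each step. Then $m$ exact copies can be coupled so that $\Delta_\infty\le C\log^{7/2}(m/(p\delta))$ with probability at least $1-\delta$.*

To see this, apply the theorem with $T=\lceil p^{-1}\log(2m/\delta)\rceil$ and failure probability $\delta/2$. With probability at least $1-\delta/2$, no walker is alive at time $T$. Every subwalk that avoids $\dagger$ and ends later then has $n(\omega)=0$ and $m\mu(\omega)\le1$.

**Corollary 3.4 (Every statistic beats Monte Carlo).** *Fix a chain and a square-integrable function $F$ of the walk. With $T=m$ and $\delta=m^{-2}$, the unbiased estimator $\frac1m\sum_kF(X^k)$ has variance $o(1/m)$.*

Indeed, finite combinations of subwalk indicators are dense in $L^2$. Write $F=F_1+F_2$, where $F_1$ is such a combination and $\operatorname{Var}F_2\le\varepsilon^2$. Since $\Delta_T\le m$ always, Eq. 2 and the theorem bound the standard deviation by $O_{F_1}(m^{-1}\log^{7/2}m)+\varepsilon\sqrt{5/m}$.

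We next show that the theorem is optimal up to the power of the logarithm, and that two simpler kinds of coupling cannot achieve it. Call a coupling *stepwise* if, given the paths of all walkers up to time $t$, each walker's next move has its usual distribution. Antithetic termination and repelling walks are stepwise.

Let $G_\eta$ be the $4$-cycle whose edge weights alternate between $1-\eta$ and $\eta$, with no termination.

**Theorem 3.5 (Lower bounds).**

1. *(A logarithm is necessary.) On $G_{1/(2m)}$, with $T=2m^2+1$ and $m$ large, any $m$ walks have $\Delta_T\ge c\log m$.*
2. *(Stepwise couplings fail.) On $G_{1/(2m)}$, every stepwise coupling has $\mathbb E\Delta_m^2\ge m/(4e^2)$.*
3. *(Selection fails.) On $G_{1/2}$, draw $M$ independent walks of length $T\ge12(m\log M+1)$. With probability at least $1-1/e$, every choice of $m$ of them, with repetition allowed, has $\Delta_T\ge\sqrt{m/8}$.*
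4. *(Gaps cannot be allowed.) For any $m$ walks on $G_{1/2}$, there are times $s<t\le2m$ and nodes $x,y$ such that the number of walks with $X_s=x$ and $X_t=y$ differs from $m\Pr(X_s=x,X_t=y)$ by at least $\sqrt{m/32}$.*

#### 3.1.1 Proof sketch

The pilot chain is an unbiased estimate of the law of the whole path. It has only $m^2$ states at each time, and it estimates every $\mu(\omega)$ to within about $1/m$. This step removes the graph from the problem.

Once contexts are added, following a likely subwalk $\omega$ is an event about a single state $Y_t$. During bisection, the conditional expectation of $n(\omega)$ is a martingale. It moves only when the interval containing $t$ is split, so it has $O(\log T)$ increments.

Each increment is a sum of $m$ centred bridge probabilities. Suppose we can write
$$\Pr(\text{follow }\omega\mid Y_\alpha=u,\,Y_\beta=v)=\langle A(u,v),B(\omega)\rangle$$
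with short vectors $A$ and $B$. Balancing the $m$ vectors $A$ then makes the increment small for every $\omega$ at once.

Without the conditioning on $v$, short vectors exist for a simple reason. A Markov chain is a composition of random maps, and the preimages of points under these maps are nested or disjoint.

Conditioning on $v$ gives each walker a different chain. However, a typical endpoint costs only logarithmic relative entropy, and this cost adds up along time. By Pinsker's inequality, the deviations from the unconditioned chain are therefore square-summable at each dyadic scale. This gives the required vectors.

## 4 Applications

### 4.1 Estimating many kernels from one ensemble

Write $\|f\|_{(p)}=\sum_t|f_t|(1-p)^{-t}$ and $d_{\min}=\min_xd_x$.

**Corollary 4.1 (GRFs at the QMC rate).** *Build the features in Eq. 1 from the ensembles of Corollary 3.3. For any nodes $i,j$, with probability at least $1-2\delta$, simultaneously for all $f$ with $\|f\|_{(p)}<\infty$,*
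$$\big|\phi_f(i)^\top\phi_f(j)-(\mathbf K_f)_{ij}\big|\le C\,\frac{\sqrt{d_id_j}}{d_{\min}}\,\|f\|_{(p)}^2\,\frac{\log^{7/2}(m/(p\delta))}m .$$

*Proof.* Let $g_i(x)$ be the sum over $t$ in Eq. 1, and let $\bar g_i$ be its mean. Both have $\ell^1$ norm at most $\|f\|_{(p)}$. Also $\|g_i-\bar g_i\|_\infty\le\|f\|_{(p)}\Delta^i_\infty/m$, where $\Delta^i_\infty$ is the discrepancy of the ensemble out of $i$. The error equals
$$\sqrt{d_id_j}\sum_x\frac{(g_i-\bar g_i)(x)\,g_j(x)+\bar g_i(x)\,(g_j-\bar g_j)(x)}{d_x},$$
and Corollary 3.3 completes the proof. ∎

For $p\le\frac12$, every diffusion kernel with $\tau\le1/p$ has $\|f\|_{(p)}\le e$. Every $2$-regularised Laplacian kernel with $1+\sigma^2\le1/(2p)$ has $\|f\|_{(p)}\le2$. The same walks serve all these kernels, and $f$ may be learned after they are drawn.

### 4.2 Estimating the 2-regularised Laplacian kernel at linear cost

If only one kernel is wanted, the cost of the pilots can be avoided by changing the features. We treat $(\mathbf I-\mathbf U)^{-2}$, the matrix studied by Reid, Choromanski and Weller (2023). Up to the factor $(1-\theta)^2$, the $2$-regularised Laplacian kernel is the case $\mathbf U=\theta\widetilde{\mathbf W}$.

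**Theorem 4.2 (The QMC rate at linear cost).** *Let $\mathbf U$ be a symmetric nonnegative $N\times N$ matrix with spectral radius at most $\rho<1$. After near-linear preprocessing that does not depend on $m$, one can build sparse features $\phi^+(i),\phi^-(i)$ for all nodes in expected total time $O_\rho(Nm)$, such that for all $i,j$*
$$\mathbb E\big[\phi^+(i)^\top\phi^-(j)\big]=\big[(\mathbf I-\mathbf U)^{-2}\big]_{ij},\qquad\operatorname{Var}\big[\phi^+(i)^\top\phi^-(j)\big]=O_\rho(m^{-2}).$$
*The constants depend only on $\rho$.*

The proof (App. A.7) is independent of Theorem 3.2. It combines the bidirectional estimator of Lofgren et al. (2016) with the edge-based push of Wang et al. (2022). Related push and bidirectional bounds of Kwok et al. (2025) assume that nonzero matrix entries are bounded below. Here there is no assumption on individual weights or on degrees.

## 5 Conclusion

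Subwalk discrepancy gives a precise meaning to a diverse ensemble of walks. For walks of polynomial length, its optimal worst-case value lies between $\log m$ and $\log^{7/2}m$, up to constants. The upper bound is attained on every graph by walkers with exact marginals, so existing unbiased estimators that average over walks remain unbiased. Reaching it in general requires a coupling that looks ahead.

## 6 Broader impacts and limitations

This work is **theoretical**, and we report no experiments. Theorem 3.2 applies to any Markov chain, so it may be useful wherever a small set of trajectories is stored once and queried many times.

There are several **limitations**. The rate in Theorem 3.2 is per walker retained, and the sampler costs much more than $m$ independent walks. Theorem 4.2 does reduce running time, but its estimate need not be positive semidefinite. Our kernel bounds are entrywise.

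Two **open problems** are to find the correct power of the logarithm, and to decide whether the dependence on $T$ can be removed altogether.

## A Appendix: low-discrepancy random walks

In A.1–A.5 we take $T=2^J$ with $J\ge1$. A *dyadic interval* is an interval $[a2^j,(a+1)2^j]\subseteq[0,T]$ with integers $a,j\ge0$.

### A.1 Balancing one round of draws

We use the sub-Gaussian bound of Harshaw et al. (2024) for the Gram–Schmidt walk design, with robustness parameter $\frac12$. It states that, given $x_1,\dots,x_n\in\mathbb R^d$ of norm at most $\xi$, one can sample $z\in\{\pm1\}^n$ in polynomial time so that
$$\mathbb E\exp\Big(\langle a,z\rangle+\Big\langle v,\sum_jz_jx_j\Big\rangle\Big)\le\exp\big(\|a\|^2+\xi^2\|v\|^2\big)\tag{3}$$
for all $a\in\mathbb R^n$ and $v\in\mathbb R^d$. Taking $v=0$ and expanding around $a=0$ gives $\mathbb Ez=0$ and $\mathbb E\langle a,z\rangle^2\le2\|a\|^2$.

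**Lemma A.1.** *For $k=1,\dots,m$, let $\lambda_k$ be a distribution on a finite set, and let $V_k$ map this set to vectors in $\mathbb R^d$ of norm at most $\xi$. One can sample $(y_1,\dots,y_m)$ in polynomial time with $y_k\sim\lambda_k$, such that for every vector $v$ and all real functions $G_k$,*
$$\mathbb E\exp\Big\langle v,\sum_k\big(V_k(y_k)-\mathbb EV_k(y_k)\big)\Big\rangle\le e^{2\xi^2\|v\|^2},\qquad\operatorname{Var}\sum_kG_k(y_k)\le4\sum_k\operatorname{Var}G_k(y_k).$$

*Proof.* Let $r_0\in[m,2m)$ be a power of two. Independently for each $k$, draw a pool of $r_0$ independent samples from $\lambda_k$.

While the pools have size $r\ge2$, split each pool into pairs $(y,y')$. Apply Eq. 3 to the vectors $(V_k(y)-V_k(y'))/r$ from all the pools together. Keep $y$ if the sign of its pair is $+1$, and keep $y'$ otherwise. Let $y_k$ be the last survivor of pool $k$. Each sign is conditionally unbiased, so by induction every survivor has law $\lambda_k$.

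The sum over $k$ of the pool averages of $G_k$ is a martingale. When pools of size $r$ are halved, its increment is $\sum z\,(G_k(y)-G_k(y'))/r$, summed over all pairs.

First take $G_k=\langle v,V_k\rangle$. By Hoeffding's lemma, the centred initial value has exponential moment at most $\exp(\xi^2\|v\|^2/2)$. By Eq. 3, each increment has conditional exponential moment at most $\exp(4\xi^2\|v\|^2/r^2)$. The first claim follows because $\frac12+\sum_{r=2,4,\dots}4/r^2<2$.

For general $G_k$, put $\Sigma=\sum_k\operatorname{Var}G_k(y_k)$. The initial value has variance $\Sigma/r_0$. Both members of a pair have law $\lambda_k$, so $\mathbb E(G_k(y)-G_k(y'))^2\le4\operatorname{Var}G_k(y_k)$. The increment at size $r$ therefore has variance at most $2\cdot\frac r2\cdot4\Sigma/r^2=4\Sigma/r$. The total is at most $\Sigma/r_0+4\Sigma(1-1/r_0)\le4\Sigma$. ∎

### A.2 Splicing the pilot walks

Let $\mathcal C$ record, for all $t<T$ and all $x,y$, how many pilots move from $x$ to $y$ at time $t$. Let $\widehat\mu$ be the law of the pilot chain, which is determined by $\mathcal C$.

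**Lemma A.2.** *Given $\mathcal C$, each pilot has law $\widehat\mu$. In particular, $\mathbb E\widehat\mu$ is the law of $(X_0,\dots,X_T)$. With probability at least $1-\delta/3$, all subwalks ending by time $T$ satisfy*
$$m|\widehat\mu(\omega)-\mu(\omega)|\le\log\big(12(T+1)^2/\delta\big).$$

*Proof.* The first claim is the classical sufficiency of transition counts. The probability of a tuple of pilots depends only on $\mathcal C$, so given $\mathcal C$ all compatible tuples are equally likely.

Such a tuple is built forwards in time. At each $(t,x)$, the pilots present are distributed among the outgoing edges with the prescribed multiplicities. The number of ways to do this does not depend on earlier choices, so each such assignment is uniform given the earlier ones. Hence a given pilot moves according to $\widehat P_t$, whatever its past.

For the second claim, fix $s\le t$. Let $Z$ be the $\ell^2$ distance between the empirical distribution of the pilots' segments on $[s,t]$ and the true distribution. Then $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le1/m$. Replacing one pilot changes $Z$ by at most $\sqrt2/m^2$, so the bounded differences inequality gives $\mathbb Ee^{mZ}\le e^{1+1/4}<4$.

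By the first claim, $|\widehat\mu(\omega)-\mu(\omega)|\le\mathbb E[Z\mid\mathcal C]$ for every $\omega$ on $[s,t]$. Jensen's inequality, Markov's inequality and a union bound over $(s,t)$ finish the proof. ∎

We now condition on $\mathcal C$ and work with the pilot chain, which has at most $m^2$ states at each time.

### A.3 Contexts and their factorisation

Call $\omega$ *heavy* if $\widehat\mu(\omega)\ge1/m$. Let $\mathcal W$ be the set of subwalks with $\widehat\mu(\omega)>0$ that are either a single node or a heavy subwalk extended by one step.

Prefixes of heavy subwalks are heavy, so $\mathcal W$ is closed under nonempty prefixes. Each time interval carries at most $m$ heavy subwalks. Hence the number of members of $\mathcal W$ ending at a given time is at most
$$m^2+Tm^3\le S:=2Tm^3.$$
Put $\ell=\lceil\log_2S\rceil+1$.

It suffices to control $\mathcal W$. For walkers following the pilot chain,
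$$\sup_\omega|n(\omega)-m\widehat\mu(\omega)|\le1+\max_{\omega\in\mathcal W}|n(\omega)-m\widehat\mu(\omega)|.\tag{4}$$
Indeed, $n(\omega)=0$ if $\widehat\mu(\omega)=0$. Any other $\omega\notin\mathcal W$ has a shortest prefix $\omega'$ that is not heavy, and $\omega'\in\mathcal W$. Then $0\le n(\omega)\le n(\omega')$ and $0\le m\widehat\mu(\omega)\le m\widehat\mu(\omega')<1$, which gives Eq. 4.

The *context* $Y_t$ is the longest member of $\mathcal W$ that ends at time $t$ and is followed by the walker. Thus a walker follows a given $\omega\in\mathcal W$ ending at $t$ exactly when $\omega$ is a suffix of $Y_t$.

By prefix closure, $Y_{t+1}$ without its last node is a suffix of $Y_t$, possibly empty. So $Y_{t+1}$ is determined by $Y_t$ and the next node. Since $Y_t$ also determines the current node, $Y$ is a Markov chain. It has at most $S$ states at each time, and $Y_0$ is deterministic. Write $R_{s,t}$ for its transition matrix from time $s$ to time $t$.

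For $\omega\in\mathcal W$ ending at $t\ge s$, define
$$h_s(y,\omega)=\Pr(\omega\text{ is a suffix of }Y_t\mid Y_s=y).$$

**Lemma A.3.** *For each $s$ there are vectors with $h_s(y,\omega)=\langle a_s(y),b_s(\omega)\rangle$ and $\|a_s(y)\|^2,\|b_s(\omega)\|^2\le3\ell$. They can be found in expected polynomial time.*

*Proof.* Independently for every time $u$ and node $x$, draw $g_u(x)\sim\widehat P_u(x,\cdot)$. For $\omega=(x_{t_0},\dots,x_t)$, define a set of contexts at time $s$ by
$$E_\omega=\begin{cases}\{y:(x_{t_0},\dots,x_s)\text{ is a suffix of }y\}&\text{if }t_0\le s,\\[2pt]\{y:g_{t_0-1}\circ\dots\circ g_s(\text{last node of }y)=x_{t_0}\}&\text{if }t_0>s.\end{cases}$$
Put $\gamma_\omega=\prod_{u=\max(s,t_0)}^{t-1}\widehat P_u(x_u,x_{u+1})\le1$. The Markov property and prefix closure give
$$h_s(y,\omega)=\gamma_\omega\Pr(y\in E_\omega).$$

For fixed maps, any two of the sets $E_\omega$ are nested or disjoint:

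- If two sets of the first kind meet, one defining word is a suffix of the other.
- If two sets of the second kind meet, the maps carry the earlier target node to the later one. The set with the earlier target is then contained in the other.
- All members of a set of the first kind have the same last node. So this set lies inside, or is disjoint from, each set of the second kind.

A depth-first ordering of the contexts therefore makes every $E_\omega$ an interval of positions in $\{1,\dots,2^{\ell-1}\}$. Each position lies in $\ell$ dyadic blocks, and each interval is a disjoint union of at most $2\ell$ blocks.

Let $a(y)$ be the indicator vector of the blocks containing $y$. Let $b(\omega)$ be $\gamma_\omega$ times the indicator vector of the blocks making up $E_\omega$. Then $\langle a(y),b(\omega)\rangle=\gamma_\omega\mathbb I(y\in E_\omega)$.

Concatenate $S|\mathcal W|$ independent copies of these vectors and divide by $\sqrt{S|\mathcal W|}$. The squared norms are still at most $\ell$ and $2\ell$. The residuals $\zeta(y,\omega)=h_s(y,\omega)-\langle a(y),b(\omega)\rangle$ satisfy $\mathbb E\sum_{y,\omega}\zeta^2\le\frac14$. Resample until $\sum_{y,\omega}\zeta^2\le1$.

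Finally, append the coordinate vector of $y$ to $a(y)$, and append $\zeta(\cdot,\omega)$ to $b(\omega)$. The factorisation is now exact, and the squared norms are at most $2\ell+1\le3\ell$. ∎

### A.4 Factorising the bridges

Put $\kappa=\log(12mTS/\delta)$. For a dyadic interval $I=[\alpha,\beta]$, call a pair of endpoints $(u,v)$ *typical* if $R_{\alpha,\beta}(u,v)\ge e^{-\kappa}$. There are at most $S$ values of $v$, so
$$\Pr\big((Y_\alpha,Y_\beta)\text{ is not typical}\big)\le Se^{-\kappa}.\tag{5}$$
For $\omega\in\mathcal W$ ending at $t\in(\alpha,\beta]$, define
$$H_I(u,v;\omega)=\Pr(\omega\text{ is a suffix of }Y_t\mid Y_\alpha=u,\,Y_\beta=v).$$

**Lemma A.4.** *There are vectors, computable in polynomial time from those of Lemma A.3, such that for all typical $(u,v)$ and all such $\omega$,*
$$H_I(u,v;\omega)=\langle A_I(u,v),B_I(\omega)\rangle,\qquad\|A_I(u,v)\|^2\le15\ell\kappa J,\qquad\|B_I(\omega)\|^2\le9\ell J.$$

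*Proof.* Fix a typical pair $(u,v)$, and let $\nu_s$ be the law of $Y_s$ given these endpoints. For a dyadic interval $I'=[s,s']\subseteq I$, put
$$e_{I'}=\nu_{s'}-\nu_sR_{s,s'}.$$
This measures how far the bridge deviates from the unconditioned chain during $I'$.

*The deviations are square-summable.* Let $\psi_s(y)=R_{s,\beta}(y,v)$ and $\Lambda_s=\sum_y\nu_s(y)\log\psi_s(y)$. Under the bridge, $(Y_s,Y_{s'})$ has law
$$\nu_s(y)\,R_{s,s'}(y,y')\,\frac{\psi_{s'}(y')}{\psi_s(y)}.$$
Its relative entropy with respect to $\nu_s(y)R_{s,s'}(y,y')$ is $\Lambda_{s'}-\Lambda_s$. The second marginals of these two laws differ by $e_{I'}$, so Pinsker's inequality gives
$$\|e_{I'}\|_1^2\le2(\Lambda_{s'}-\Lambda_s).$$
Now $\Lambda_\beta=0$ and $\Lambda_\alpha=\log R_{\alpha,\beta}(u,v)\ge-\kappa$. The sum over the dyadic subintervals of any one length therefore telescopes to at most $2\kappa$. Summing over lengths,
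$$\sum_{I'\subseteq I}\|e_{I'}\|_1^2\le2\kappa(J+1).\tag{6}$$

*Each subwalk involves few deviations.* As in the Rademacher–Menshov argument, use the binary expansion of $t-\alpha$ to cut $[\alpha,t]$ into a family $\mathcal D(t)$ of at most $J$ consecutive dyadic intervals. For $s\le s'\le t$ we have $h_s(\cdot,\omega)=R_{s,s'}h_{s'}(\cdot,\omega)$. Hence
$$\langle\nu_{s'},h_{s'}(\cdot,\omega)\rangle-\langle\nu_s,h_s(\cdot,\omega)\rangle=\langle e_{[s,s']},h_{s'}(\cdot,\omega)\rangle .$$
Summing over $\mathcal D(t)$ gives
$$H_I(u,v;\omega)=h_\alpha(u,\omega)+\sum_{[s,s']\in\mathcal D(t)}\ \sum_ye_{[s,s']}(y)\,h_{s'}(y,\omega).\tag{7}$$

*The vectors.* Taking direct sums over all dyadic $[s,s']\subseteq I$, define
$$A_I(u,v)=a_\alpha(u)\oplus\bigoplus_{[s,s']}\ \sum_ye_{[s,s']}(y)\,a_{s'}(y),$$
$$B_I(\omega)=b_\alpha(\omega)\oplus\bigoplus_{[s,s']}\begin{cases}b_{s'}(\omega)&\text{if }[s,s']\in\mathcal D(t),\\0&\text{otherwise.}\end{cases}$$
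Their inner product is the right side of Eq. 7. By Eq. 6 and the triangle inequality, $\|A_I\|^2\le3\ell(1+2\kappa(J+1))\le15\ell\kappa J$. Also $\|B_I\|^2\le3\ell(J+1)\le9\ell J$. ∎

Note that $B_I(\omega)$ does not depend on the endpoints. We set $A_I(u,v)=0$ when $(u,v)$ is not typical.

### A.5 On the discrepancy of balanced bridges (proof of Theorem 3.2)

**The rounds.** Condition on $\mathcal C$ and on the vectors constructed above. In the first round, draw $Y^1_T,\dots,Y^m_T$ by Lemma A.1, with $\lambda_k=R_{0,T}(Y_0,\cdot)$ and $V_k(y)=A_{[0,T]}(Y_0,y)$. We say that this round *creates* the interval $[0,T]$.

Then treat the dyadic intervals $[\alpha,\beta]$ of length at least $2$, one per round, in order of decreasing length. Let $s$ be the midpoint. Draw $Y_s^1,\dots,Y^m_s$ by Lemma A.1, where $\lambda_k$ is the law of $Y_s$ given $(Y_\alpha,Y_\beta)=(Y^k_\alpha,Y^k_\beta)$ and
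$$V_k(y)=A_{[\alpha,s]}(Y^k_\alpha,y)\oplus A_{[s,\beta]}(y,Y^k_\beta).$$
This round creates the two halves. In every round $\|V_k\|^2\le30\ell\kappa J$.

Finally, let $X^k_t$ be the last node of $Y^k_t$. There are $T$ rounds, and all state spaces and dimensions are polynomial in $m$ and $T$.

**Property 1.** Given the whole history of the ensemble, each new value of walker $k$ has the bridge law between its two nearest revealed values. By the Markov property, this is the correct conditional law given all the values revealed for that walker. So $Y^k$ has the law of $Y$, and $X^k$ has law $\widehat\mu$ on $[0,T]$. By Lemma A.2, averaging over $\mathcal C$ gives the law of $X$ on $[0,T]$. The continuation after time $T$ preserves this.

**Property 2.** Fix $\omega\in\mathcal W$ ending at time $t$. If $t=0$ there is no error, so let $t\ge1$. Let $I_0\supset I_1\supset\dots\supset I_J$ be the dyadic intervals $[\alpha,\beta]$ with $t\in(\alpha,\beta]$. Write $Y^k_I$ for the endpoints of walker $k$ on $I$, and put
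$$M_{-1}=m\widehat\mu(\omega),\qquad M_j=\sum_kH_{I_j}(Y^k_{I_j};\omega).$$
Since $I_J=[t-1,t]$, we have $M_J=n(\omega)$.

Let $\mathbb E_I$ denote expectation given the history before the round that creates $I$. The Markov property gives $\mathbb E_{I_j}M_j=M_{j-1}$.

Let $\chi^k_I$ indicate that $Y^k_I$ is not typical. By Lemma A.4, the difference $H_I(Y^k_I;\omega)-\langle A_I(Y^k_I),B_I(\omega)\rangle$ lies in $[0,\chi^k_I]$. Summing the increments $M_j-M_{j-1}$ gives
$$|n(\omega)-m\widehat\mu(\omega)|\le|Z_\omega|+\mathcal R,$$
where
$$Z_\omega=\sum_{j=0}^J\Big\langle B_{I_j}(\omega),\sum_k\big(A_{I_j}(Y^k_{I_j})-\mathbb E_{I_j}A_{I_j}(Y^k_{I_j})\big)\Big\rangle,\qquad\mathcal R=\sum_{I\text{ dyadic}}\sum_k\big(\chi^k_I+\mathbb E_I\chi^k_I\big).$$

The remainder $\mathcal R$ does not depend on $\omega$. There are fewer than $2T$ dyadic intervals, and each $Y^k$ has the law of $Y$. So Eq. 5 gives $\mathbb E\mathcal R\le4mTSe^{-\kappa}=\delta/3$. Hence $\mathcal R<1$ with probability at least $1-\delta/3$.

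The $J+1$ terms of $Z_\omega$ come from successive distinct rounds. Apply Lemma A.1 conditionally in each, with $v$ equal to $\lambda B_{I_j}(\omega)$ padded with zeros. For every real $\lambda$, this gives
$$\mathbb Ee^{\lambda Z_\omega}\le\exp\big((J+1)\cdot2\cdot30\ell\kappa J\cdot9\ell J\cdot\lambda^2\big)\le\exp\big(C\ell^2\kappa J^3\lambda^2\big).$$
By Chernoff's bound and a union bound, with probability at least $1-\delta/3$,
$$\max_{\omega\in\mathcal W}|Z_\omega|\le CJ^{3/2}\,\ell\,\sqrt{\kappa\log(6|\mathcal W|/\delta)}.$$
Since $|\mathcal W|\le(T+1)S$, each of $\ell$, $\kappa$ and $\log(6|\mathcal W|/\delta)$ is $O(\log(mT/\delta))$. Eq. 4 extends the bound to all subwalks, and Lemma A.2 replaces $\widehat\mu$ by $\mu$. The total failure probability is at most $\delta$.

**Property 3.** Extend $\widehat\mu$ beyond time $T$ using the original chain. For each $k$, consider the $\widehat\mu$-conditional expectation of $F$ given the values revealed so far for walker $k$. By the argument for Property 1, this is a martingale with respect to the history of the whole ensemble.

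By Lemma A.1, in each round the sum of the $m$ increments has conditional variance at most four times the sum of their conditional variances. In the final independent continuation, the factor is one. Martingale increments are orthogonal, so
$$\operatorname{Var}\Big(\sum_kF(X^k)\,\Big|\,\mathcal C\Big)\le4m\operatorname{Var}_{\widehat\mu}F.$$
The law of total variance gives $\mathbb E\operatorname{Var}_{\widehat\mu}F\le\operatorname{Var}F(X)$.

By Lemma A.2, $\mathbb E_{\widehat\mu}F$ is the conditional expectation, given $\mathcal C$, of an average of $m^2$ independent copies of $F(X)$. Hence $\operatorname{Var}(m\,\mathbb E_{\widehat\mu}F)\le\operatorname{Var}F(X)$. In total,
$$\operatorname{Var}\sum_kF(X^k)\le(4m+1)\operatorname{Var}F(X)\le5m\operatorname{Var}F(X).\qquad∎$$

### A.6 On the limits of coupling (proof of Theorem 3.5)

In $G_\eta$, give the sign $+$ to the starting node and to its neighbour along the edge of weight $1-\eta$. Give the sign $-$ to the other two nodes. The graph is bipartite, so the position at time $t$ is determined by its sign $\epsilon_t$. At each step the sign flips independently with probability $\eta$.

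**Part 1.** We use the theorem of Schmidt (1972): for any $n\ge2$ points in $[0,1]^2$, some box $[0,x]\times[0,y]$ contains a number of points that differs from $nxy$ by at least $c\log n$.

Put $t_*=m^2+1$ and $w=\Pr(\epsilon_{t_*}=+)\ge\frac12$. For $0\le a,b\le m^2$, let $\omega_{ab}$ be the subwalk with sign $+$ throughout $[t_*-a,t_*+b]$. Then $\mu(\omega_{ab})=wx_ay_b$, where
$$x_a=\mu(\omega_{a0})/w,\qquad y_b=(1-\eta)^b.$$
Both sequences start at $1$ and decrease strictly, in steps of at most $2\eta=1/m$. Their final values are at most $2e^{-m/2}$, which is at most $1/m$ for $m\ge6$.

Let $n=n(\omega_{00})$, so that $|n-mw|\le\Delta_T$. To each of these $n$ walkers assign the point $(x_a,y_b)$, where $a$ and $b$ are the largest indices for which it follows $\omega_{ab}$.

The box $[0,x_a]\times[0,y_b]$ contains exactly $n(\omega_{ab})$ points, and this is within $2\Delta_T$ of $nx_ay_b$. Any other anchored box can be shrunk to one of these, or to the empty set, losing no points and at most $2/m$ in area. So every anchored box has error at most $2\Delta_T+2$.

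Either $\Delta_T\ge m/4$, or $n\ge m/4$ and Schmidt's theorem gives $2\Delta_T+2\ge c\log(m/4)$.

**Part 2.** Let $n_t$ count the walkers with sign $+$ at time $t$. Given the past, $n_{t+1}-n_t$ is an integer with mean $a_t=-\eta(2n_t-m)$, and $|a_t|\le\frac12$. Its conditional variance is therefore at least $|a_t|-a_t^2\ge|a_t|/2$.

Since $\mathbb E(2n_t-m)=m(1-1/m)^t$, the law of total variance gives
$$\operatorname{Var}n_{t+1}\ge(1-1/m)^2\operatorname{Var}n_t+\tfrac14(1-1/m)^t.$$
Iterating, $\mathbb E\Delta_m^2\ge\operatorname{Var}n_m\ge\frac m4(1-1/m)^{2(m-1)}\ge m/(4e^2)$.

**Part 3.** When $\eta=\frac12$, the signs at positive times are independent and fair. Fix a selection with multiplicities $w_k$, and put $Z_t=\sum_kw_k\epsilon^k_t$. Then $\mathbb EZ_t^2\ge m$ and $\mathbb EZ_t^4\le3(\mathbb EZ_t^2)^2$.

By the Paley–Zygmund inequality, $|Z_t|\ge\sqrt{m/2}$ with probability at least $\frac1{12}$, independently for each $t\ge1$. When this happens, $\Delta_T\ge|Z_t|/2\ge\sqrt{m/8}$. There are at most $M^m$ selections. So the probability that some selection avoids this event at every time is at most $M^me^{-T/12}\le1/e$.

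**Part 4.** The Gram matrix $\Gamma_{st}=\sum_k\epsilon^k_s\epsilon^k_t$, for $1\le s,t\le2m$, has rank at most $m$ and trace $2m^2$. Hence $\sum_{s,t}\Gamma_{st}^2\ge4m^3$. The diagonal contributes $2m^3$, so some $s<t$ has $|\Gamma_{st}|\ge\sqrt{m/2}$.

Now $\Gamma_{st}$ is a signed sum of the deviations from $m/4$ of the four counts of $(\epsilon_s,\epsilon_t)$. One of these deviations is therefore at least $\sqrt{m/32}$ in absolute value. ∎

### A.7 Features at linear cost (proof of Theorem 4.2)

**Preprocessing.** Put $q=(1+\rho)/2$. Choose $k_0=O_\rho(\log N)$ with $(\rho/q)^{k_0+1}\sqrt N\le1$, and compute $r=\sum_{k=0}^{k_0}(\mathbf U/q)^k\mathbf 1$. Then $r\ge\mathbf 1$ and $\|r\|_2^2=O_\rho(N)$. Moreover, entrywise,
$$(\mathbf U/q)\,r=r-\mathbf 1+(\mathbf U/q)^{k_0+1}\mathbf 1\le r.$$
So $Q(x,y)=U_{xy}r_y/r_x$ has row sums at most $q$ and defines a terminating walk. With $\pi_x=r_x^2\ge1$, it satisfies $\pi_xQ(x,y)=\pi_yQ(y,x)$, and
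$$\big[(\mathbf I-\mathbf U)^{-2}\big]_{ij}=r_ir_j\sum_{k\ge0}(k+1)\frac{Q^k(j,i)}{\pi_i}.\tag{8}$$
Sort each row of $Q$ and build alias tables for sampling from it. Node $x$ will have budget $m_x=\lceil m\pi_x\rceil$. These budgets sum to $O_\rho(Nm)$.

**Pushing from $j$.** Start with mass $M_0=m_j\delta_j$. Call the edge $(y,v)$ *open* at step $u$ if $\lceil1/Q(y,v)\rceil\le M_u(y)$, and *closed* otherwise. Put
$$M_{u+1}(v)=\sum_{y:\,(y,v)\text{ open}}M_u(y)Q(y,v).$$
Then $\|M_u\|_1\le q^um_j$. Every open edge carries mass at least $1$, so the total work is $O_\rho(m_j)$.

Let $e_u(y,v)$ equal $M_u(y)Q(y,v)$ on closed edges and $0$ elsewhere. Then $e_u(y,v)<2$. By induction on $k$,
$$m_jQ^k(j,i)=M_k(i)+\sum_{s+u=k-1}\ \sum_{y,v}e_u(y,v)\,Q^s(v,i).\tag{9}$$

**Walking from $i$.** Let $X$ be a $Q$-walk from $i$. Put
$$Z_{su}=\frac{M_u(X_{s+1})}{\pi_{X_{s+1}}}\,\mathbb I\big((X_{s+1},X_s)\text{ is closed at step }u\big),$$
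with $Z_{su}=0$ if the walk has terminated by time $s+1$. By reversibility,
$$\mathbb EZ_{su}=\sum_{y,v}\frac{e_u(y,v)Q^s(v,i)}{\pi_i},\qquad\mathbb EZ_{su}^2=\sum_{y,v}\frac{Q^s(i,v)\,e_u(y,v)\,M_u(y)}{\pi_v\pi_y}\le2q^{s+u}m_j.$$
Let $\bar Z$ be the average of $\sum_{s,u}(s+u+2)Z_{su}$ over $m_i$ independent walks. By Eqs 8 and 9, the estimator
$$\frac{r_ir_j}{m_j}\Big(\sum_k(k+1)\frac{M_k(i)}{\pi_i}+\bar Z\Big)\tag{10}$$
is unbiased. By Minkowski's inequality, its variance is at most
$$\frac{2\pi_i\pi_j}{m_im_j}\Big(\sum_{s,u\ge0}(s+u+2)q^{(s+u)/2}\Big)^2=O_\rho(m^{-2}).$$

**Writing Eq. 10 as a dot product.** The first term pairs a multiple of the coordinate vector of $i$ with a vector that depends only on $j$. For the second term, use $s+u+2=(s+1)\cdot1+1\cdot(u+1)$ and
$$\mathbb I\big((y,v)\text{ closed at step }u\big)=1-\sum_{a=1}^{\lfloor M_u(y)\rfloor}\mathbb I\big(\lceil1/Q(y,v)\rceil=a\big).$$
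These identities separate the dependence on $i$ from the dependence on $j$, using two coordinates for each pair $(y,a)$ with $a\ge0$.

A walker's step $v\to y$ touches only the pairs $(y,0)$ and $(y,\lceil1/Q(y,v)\rceil)$. Each nonzero $M_u(y)$ is at least $1$ and touches only the pairs $(y,a)$ with $0\le a\le M_u(y)$. So $\phi^+(i)$ has expected size and cost $O_\rho(m_i)$, and $\phi^-(j)$ has size and cost $O_\rho(m_j)$. ∎
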